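\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Descent Conditions for the PRP, HS and LS Conjugate Gradient Methods in Interval-Valued Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how much descent the truncated Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) and Liu--Storey (LS) methods need in order to converge on interval-valued multiobjective problems with a bounded level set. Mondal, Ghosh, Peng and Zhao proved global convergence under the standard Wolfe conditions, assuming Lipschitz gradients and a fixed sufficient descent constant. We show that the Lipschitz assumption is unnecessary and that the constant may be replaced by a nonincreasing sequence $\eta_k\to0$. For Lipschitz gradients, convergence is guaranteed if and only if $\sum\eta_k=\infty$ for PRP, $\sum\eta_k\log\log(1/\eta_k)/\log(1/\eta_k)=\infty$ for HS, and $\sum\eta_k^3=\infty$ for LS. These conditions are necessary even for one real-valued objective. Under the strong Wolfe conditions, all three methods converge with continuous gradients and plain descent directions.
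\end{abstract}

\section{Introduction}
Many decision problems involve several competing criteria whose values are known only up to lower and upper bounds. They are modeled as \emph{interval-valued multiobjective optimization problems} (IVMOPs), and the basic computational task is to find a Pareto critical point.

\emph{Nonlinear conjugate gradient methods} (NCGMs) suit this task because they need only first derivatives and little storage. The Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) and Liu--Storey (LS) variants tend to perform best. However, the Wolfe conditions do not control the amount of descent in their directions, so convergence theorems have to assume some. This article determines how much must be assumed.

\subsection{Literature Survey}
For one real-valued objective, Powell \cite{Powell} showed that the PRP method can cycle away from stationary points. Gilbert and Nocedal \cite{GN} proved that the PRP and HS methods converge globally once the parameter is truncated at zero. They assumed a Lipschitz gradient, a bounded level set, Wolfe steps and sufficient descent. Dai, Han, Liu, Sun, Yin and Yuan \cite{Dai} replaced sufficient descent by plain descent for PRP-type methods under the \emph{strong} Wolfe conditions, still with a Lipschitz gradient. They also showed that the bounded level set and the nonnegativity of the parameter cannot be dropped. Li, Ni and Zhang \cite{LNZ} treated non-Lipschitz gradients with a modified PRP formula.

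Lucambio P\'erez and Prudente \cite{LP18} carried the Gilbert--Nocedal theory over to vector optimization, using the steepest descent direction that goes back to Fliege and Svaiter \cite{FS}. The LS parameter was studied in \cite{GLP}, set-valued problems in \cite{GRPY}, and robust problems in \cite{KD}. Recently, Lucambio P\'erez and Prudente \cite{LP26} compared plain and sufficient descent for the vector Fletcher--Reeves and Dai--Yuan methods. They proved convergence with plain descent under the strong Wolfe conditions and Lipschitz Jacobians, and gave biobjective counterexamples under the standard Wolfe conditions.

For IVMOPs, the steepest descent method is due to Mondal and Ghosh \cite{MG}, and the NCGM with Wolfe steps to Mondal, Ghosh, Liu and Li \cite{MGLL}. Our starting point is Theorem~4.2 of Mondal, Ghosh, Peng and Zhao \cite{MGPZ}. It gives global convergence of the truncated PRP, HS and LS methods under the standard Wolfe conditions, provided that the $gH$-gradients are Lipschitz, the level set is bounded, and the descent ratios $c_k$ defined in \eqref{ck} satisfy $\inf_kc_k>0$.

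\subsection{Motivation and Work Done}
The results above do not say what happens to the PRP, HS and LS methods under the standard Wolfe conditions when $c_k$ approaches zero. For HS and LS, even the usual verification of Property~$(*)$ of \cite{GN} breaks down, since their denominators are then no longer bounded away from zero. Our contributions are the following.
\begin{enumerate}
\item[(i)] We prove the theorem of \cite{MGPZ} without the Lipschitz assumption. For PRP we need only $\sum c_k=\infty$, and for HS it is enough that $c_k\ge c/(k+1)$ (Theorem~\ref{main}).
\item[(ii)] For Lipschitz $gH$-gradients, we characterize the nonincreasing sequences $\{\eta_k\}\subset(0,1]$ for which $c_k\ge c\eta_k$ guarantees convergence of the method $X$ (Corollary~\ref{iff}). The criterion is $\sum\Phi_X(\eta_k)=\infty$, where $h(\eta):=\mathrm e+\log(1/\eta)$ and
\begin{equation}\label{Phi}
\Phi_{PRP}(\eta):=\eta,\qquad \Phi_{HS}(\eta):=\eta\,\frac{\log h(\eta)}{h(\eta)},\qquad \Phi_{LS}(\eta):=\eta^3 .
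\end{equation}
\item[(iii)] Under the strong Wolfe conditions, we prove that continuous $gH$-gradients and plain descent suffice for all three methods (Theorem~\ref{strong}). The counterexamples behind (ii) show that this result, like the scalar result of \cite{Dai}, is false for standard Wolfe steps.
\end{enumerate}
As far as we know, the criteria \eqref{Phi} are new even for one real-valued objective.

\subsection{Delineation}
Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} states the algorithm. Section~\ref{sec4} contains the convergence theorems. Section~\ref{sec5} constructs the matching counterexamples, and Section~\ref{sec6} lists some remaining questions.

\section{Preliminaries}\label{sec2}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. The setting is that of \cite{MG,MGPZ}.

\subsection{Interval Analysis}
Let $P=[p_1,p_2]$ and $Q=[q_1,q_2]$ be compact intervals. The relation $P\preceq Q$ means $p_1\le q_1$ and $p_2\le q_2$. The sum $P\oplus Q$ is $[p_1+q_1,p_2+q_2]$, and the $gH$-difference $P\ominus_{gH}Q$ is the interval with endpoints $p_1-q_1$ and $p_2-q_2$. Its norm is $\max\{|p_1-q_1|,|p_2-q_2|\}$. Hence an interval-valued function (IVF) is $gH$-continuous, or $gH$-Lipschitz, exactly when both of its endpoint functions are continuous, or Lipschitz.

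The $gH$-partial derivatives of an IVF are the limits of its difference quotients formed with $\ominus_{gH}$. They make up the $gH$-gradient $\nabla_{gH}$, a vector of $n$ intervals, which we identify with a box in $\R^n$.

\subsection{Interval-Valued Multiobjective Optimization Problem}
Let $\Lambda:=\{1,\dots,m\}$. We study the IVMOP
\begin{equation}\label{P}
\min_{x\in\R^n}\ (G_1(x),\dots,G_m(x))^\top,\qquad G_i=[\underline G_i,\overline G_i],
\end{equation}
with $gH$-continuously differentiable IVFs $G_i$. From this hypothesis we use only that the endpoints of $G_i$ and of the entries of $\nabla_{gH}G_i$ are continuous. Put
\[
\psi_x(d):=\max_{i\in\Lambda}\ \max_{g\in\nabla_{gH}G_i(x)}\ip gd,\qquad
v(x):=\argmin_{v\in\R^n}\left(\psi_x(v)+\tfrac12\|v\|^2\right).
\]
The function $\psi_x$ is sublinear, and it is the function written $\Psi\circ\Upsilon_x$ in \cite{MGPZ}. Minimizing over the multiples of $v(x)$ gives
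\begin{equation}\label{psiv}
\psi_x(v(x))=-\|v(x)\|^2 .
\end{equation}
We call $d$ a \emph{descent direction} at $x$ if $\psi_x(d)<0$. We call $x$ \emph{Pareto critical} if there is no such direction, that is, if $v(x)=0$.

\begin{lemma}\label{modulus}
Let $S\subset\R^n$ be compact. There are $\Gamma>0$ and a concave increasing homeomorphism $\omega$ of $[0,\infty)$ such that, for $x,y\in S$ and $d\in\R^n$,
\begin{equation}\label{omega}
|\psi_x(d)|\le\Gamma\|d\|,\qquad \|v(x)\|\le\Gamma,\qquad |\psi_x(d)-\psi_y(d)|\le\omega(\|x-y\|)\|d\| .
\end{equation}
If the $gH$-gradients are $gH$-Lipschitz on $S$, one can take $\omega(t)=Lt$ with $L>0$. In all cases,
\begin{equation}\label{concave}
\omega(t)\le\omega(\lambda)\,\mathrm e^{t/\lambda}\qquad(t\ge0,\ \lambda>0).
\end{equation}
\end{lemma}
\begin{proof}
We have $\psi_x(d)=\max_\iota\ip{g_\iota(x)}d$, where the continuous maps $g_\iota$ list the $m2^n$ vertices of the boxes. Let $\Gamma$ bound their norms on $S$. With \eqref{psiv}, this gives the first two inequalities. By uniform continuity and boundedness, for each $\varepsilon>0$ there is $K_\varepsilon\ge0$ with $\|g_\iota(x)-g_\iota(y)\|\le\varepsilon+K_\varepsilon\|x-y\|$ on $S$ for all $\iota$. So $\omega(t):=t+\inf_{\varepsilon>0}(\varepsilon+K_\varepsilon t)$ has the required properties. In the Lipschitz case the maps $g_\iota$ are Lipschitz. Finally, concavity and monotonicity give $\omega(t)\le\omega(\lambda)(1+t/\lambda)$, which implies \eqref{concave}.
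\end{proof}

\section{Nonlinear Conjugate Gradient Method}\label{sec3}
Abbreviate $\psi_k:=\psi_{x^k}$, $v^k:=v(x^k)$ and $N_k:=\psi_{k-1}(v^k)-\psi_k(v^k)$. By \eqref{psiv}, the parameters of \cite{MGPZ} are
\[
\beta_k^{PRP}=\frac{N_k}{\|v^{k-1}\|^2},\qquad
\beta_k^{HS}=\frac{N_k}{\psi_k(d^{k-1})-\psi_{k-1}(d^{k-1})},\qquad
\beta_k^{LS}=\frac{N_k}{-\psi_{k-1}(d^{k-1})}.
\]

\medskip
\noindent\textbf{Algorithm 1} (NCGM for the IVMOP \eqref{P}).
\begin{description}
\item[Step 1.] Fix $X\in\{PRP,HS,LS\}$, $0<\rho<\sigma<1$ and $x^0\in\R^n$. Put $k:=0$.
\item[Step 2.] Compute $v^k$, and stop if $v^k=0$.
\item[Step 3.] If $k=0$, put $d^0:=v^0$. Otherwise put $d^k:=v^k+\beta_kd^{k-1}$, with $\beta_k$ chosen so that
\[
0\le\beta_k\le\max\{\beta_k^X,0\}\quad\text{and}\quad\psi_k(d^k)<0 .
\]
\item[Step 4.] Find $t_k>0$ such that $x^{k+1}:=x^k+t_kd^k$ satisfies the standard Wolfe conditions
\begin{equation}\label{wolfe}
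\begin{gathered}
G_i(x^{k+1})\preceq G_i(x^k)\oplus[\rho t_k\psi_k(d^k),\rho t_k\psi_k(d^k)]\quad(i\in\Lambda),\\
\psi_{k+1}(d^k)\ge\sigma\psi_k(d^k).
\end{gathered}
\end{equation}
\item[Step 5.] Increase $k$ by one and go to Step 2.
\end{description}

Step 3 can always be carried out, since $\beta_k=0$ is admissible. For the existence of Wolfe steps, see \cite[Proposition 3.1]{MGLL}. An infinite sequence generated by Algorithm~1 is called a \emph{run of type $X$}. It is an \emph{$X+$ run} if $\beta_k=\max\{\beta_k^X,0\}$ for every $k\ge1$, which is the case considered in \cite{MGPZ}.

We measure the descent of $d^k$ by the \emph{descent ratio}
\begin{equation}\label{ck}
c_k:=\frac{\psi_k(d^k)}{\psi_k(v^k)}>0 .
\end{equation}
Throughout, $\{\eta_k\}_{k\ge0}$ is a nonincreasing sequence in $(0,1]$. We consider the condition
\begin{equation}\label{eta}
c_k\ge c\,\eta_k\quad\text{for some $c>0$ and all $k\ge0$}.
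\end{equation}
The usual sufficient descent condition is the case $\eta_k\equiv1$. We also consider the following optional bound, with an arbitrary constant $\sigma'\ge0$:
\begin{equation}\label{upper}
\psi_{k+1}(d^k)\le-\sigma'\psi_k(d^k)\quad\text{for all }k\ge0 .
\end{equation}
For $\sigma'=\sigma$, \eqref{wolfe} and \eqref{upper} together are the strong Wolfe conditions.

\section{Convergence Analysis}\label{sec4}
Both assumptions below are made in \cite{MGPZ}. The first is in force throughout this section. The second is used only where it is mentioned.

\begin{assumption}\label{A1}
The set $L_0:=\{x\in\R^n:G_i(x)\preceq G_i(x^0),\ i\in\Lambda\}$ is bounded.
\end{assumption}
\begin{assumption}\label{A2}
All $gH$-gradients $\nabla_{gH}G_i$ are $gH$-Lipschitz on $L_0$.
\end{assumption}

The set $L_0$ is compact and contains the iterates. Let $R$ be its diameter, and take $\Gamma$ and $\omega$ from Lemma~\ref{modulus} with $S=L_0$. For a given run, define
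\[
D_k:=\|d^k\|,\quad u^k:=\frac{d^k}{D_k},\quad \ell_k:=\|x^{k+1}-x^k\|,\quad a_k:=-\psi_k(u^k)\in(0,\Gamma],\quad w_k:=\beta_kD_{k-1}.
\]
Then $d^k=v^k+w_ku^{k-1}$ with $w_k\ge0$. From \eqref{omega} and the sublinearity of $\psi_k$, we obtain for $k\ge1$
\begin{gather}
|D_k-w_k|\le\Gamma,\qquad |N_k|\le\Gamma\omega(\ell_{k-1}),\label{B1}\\
c_k\|v^k\|^2=a_kD_k\ge\|v^k\|^2-w_k\psi_k(u^{k-1}).\label{B2}
\end{gather}

Our first lemma takes the place of the Zoutendijk condition. The observation that long directions turn slowly is due to Gilbert and Nocedal \cite{GN}. Part (ii) combines it with a discrete form of the classical bound on the length of a bounded curve by its total curvature (see \cite{Chak}).

\begin{lemma}\label{basic}
Consider any run, and let $\{\mu_k\}$ be nonnegative and nonincreasing. Then:
\begin{enumerate}
\item[(i)] $\sum a_k\ell_k<\infty$ and $a_k\to0$;
\item[(ii)] $\displaystyle\sum_{k=p}^q\mu_k\ell_k\le R\mu_p+2R\Gamma\sum_{k=p+1}^q\frac{\mu_k}{D_k}$ for $0\le p\le q$;
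\item[(iii)] $\displaystyle\sum_{k=p}^q\mu_k\log\frac{a_k}{a_{k-1}}\le\mu_p\log\frac{\Gamma}{a_{p-1}}$ for $1\le p\le q$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{wolfe}, $\overline G_1(x^{k+1})\le\overline G_1(x^k)-\rho a_k\ell_k$. Since $\overline G_1$ is bounded on $L_0$, the series in (i) converges. The second Wolfe condition and \eqref{omega} give $(1-\sigma)a_k\le\omega(\ell_k)$. Thus $a_k\,\omega^{-1}((1-\sigma)a_k)\le a_k\ell_k\to0$, and so $a_k\to0$.

On $\{p,\dots,q\}$, the sequence $\mu$ is a combination of indicators of sets $\{p,\dots,q'\}$, with nonnegative coefficients that add up to $\mu_p$. It is therefore enough to prove (ii) and (iii) for $\mu\equiv1$. In that case the sum in (iii) telescopes, and $a_q\le\Gamma$. For (ii), the identity $D_k(u^k-u^{k-1})=v^k+(w_k-D_k)u^{k-1}$ gives $\|u^k-u^{k-1}\|\le2\Gamma/D_k$. The claim now follows from
\[
\sum_{k=p}^q\ell_k=\sum_{k=p}^q\ip{u^k}{x^{k+1}-x^k}=\ip{u^q}{x^{q+1}-x^p}+\sum_{k=p+1}^q\ip{u^{k-1}-u^k}{x^k-x^p}.\qedhere
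\]
\end{proof}

If $\liminf_{k\to\infty}\|v^k\|>0$, then there is $\gamma>0$ such that
\begin{equation}\label{fail}
\|v^k\|\ge\gamma\quad\text{for all }k\ge0 .
\end{equation}
The next two lemmas describe such runs. Neither assumes a lower bound on $c_k$. The first step of the next proof follows the pattern of the bounds on the directions in \cite{GN,HZ}, but it makes no use of the line search beyond the boundedness of the iterates.

\begin{lemma}\label{lemPRP}
A run of type PRP that satisfies \eqref{fail} has $\sum a_k<\infty$, $\sum c_k<\infty$ and $\sum\ell_k=\infty$.
\end{lemma}
\begin{proof}
We first bound $D_k$. By \eqref{B1}, $\beta_k\le\Gamma\omega(\ell_{k-1})/\gamma^2$. Choose $\lambda>0$ with $2\Gamma\omega(\lambda)/\gamma^2=\mathrm e^{-1}$. Then \eqref{concave} gives
\[
2\beta_k\le\exp(\ell_{k-1}/\lambda-1).
\]
Put $M:=\max\{2\Gamma,2R\Gamma/\lambda\}$, so that $D_0\le M$. Suppose that $D_q>M$, and let $p<q$ be the largest index with $D_p\le M$. For $p<k\le q$ we have $D_k\le\Gamma+w_k\le\frac12D_k+\beta_kD_{k-1}$, hence $D_k\le2\beta_kD_{k-1}$. By Lemma~\ref{basic}(ii),
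\[
\log\frac{D_q}{D_p}\le\frac1\lambda\sum_{k=p}^{q-1}\ell_k-(q-p)\le\frac R\lambda+\left(\frac{2R\Gamma}{\lambda M}-1\right)(q-p)\le\frac R\lambda .
\]
Thus $D_k\le\bar D:=M\mathrm e^{R/\lambda}$ for all $k$.

It follows that $c_k\le\bar Da_k/\gamma^2\to0$. For large $k$, \eqref{B2} then yields
\[
\tfrac12\gamma^2\le(1-c_k)\|v^k\|^2\le\Gamma\bar D\beta_k\le\Gamma^2\bar D\,\omega(\ell_{k-1})/\gamma^2 .
\]
So $\liminf\ell_k>0$, and in particular $\sum\ell_k=\infty$. Lemma~\ref{basic}(i) gives $\sum a_k<\infty$, and therefore $\sum c_k<\infty$.
\end{proof}

For HS and LS the directions need not be bounded, and we follow the slopes $a_k$ instead.

\begin{lemma}\label{lemHS}
Consider a run of type HS or LS that satisfies \eqref{fail}.
\begin{enumerate}
\item[(i)] There is $C>0$ such that, for all large $k$,
\begin{equation}\label{key}
c_k\,a_{k-1}\le C\,\omega(\ell_{k-1})\,a_k .
\end{equation}
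\item[(ii)] Let $\{\lambda_k\}$ be positive and nonincreasing. If $\ell_{k-1}\le\lambda_k$ implies $a_{k-1}\le a_k/2$ for all large $k$, then $\sum\lambda_ka_k<\infty$.
\item[(iii)] Suppose that the run is of type HS, or that \eqref{upper} holds. Then there is $\lambda>0$ such that, for all large $k$,
\begin{equation}\label{short}
\ell_{k-1}\le\lambda\quad\Longrightarrow\quad c_k\ge\tfrac12\ \text{ and }\ a_{k-1}\le\tfrac12a_k .
\end{equation}
Moreover, $\sum a_k<\infty$ and $\sum\ell_k=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{wolfe}, the denominators of $\beta_k^{HS}$ and $\beta_k^{LS}$ are at least $(1-\sigma)a_{k-1}D_{k-1}$. Hence
\[
w_ka_{k-1}\le\Gamma\omega(\ell_{k-1})/(1-\sigma).
\]
By \eqref{B1} and \eqref{B2}, $\gamma^2\le a_k(\Gamma+w_k)+\Gamma w_k\le\Gamma a_k+2\Gamma w_k$. Since $a_k\to0$, for large $k$ we get $w_k\ge\gamma^2/(4\Gamma)$, and so $D_k\le(1+4\Gamma^2/\gamma^2)w_k$. Inserting these bounds into $c_ka_{k-1}\le a_kD_ka_{k-1}/\gamma^2$ proves \eqref{key}.

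(ii) Whether or not $\ell_{k-1}\le\lambda_k$, we have $\lambda_ka_{k-1}\le a_{k-1}\ell_{k-1}+\frac12\lambda_ka_k$ for large $k$. Thus
\[
\lambda_{k-1}a_{k-1}-\tfrac12\lambda_ka_k\le a_{k-1}\ell_{k-1}+\Gamma(\lambda_{k-1}-\lambda_k).
\]
The right side is summable and $\{\lambda_ka_k\}$ is bounded. Summing over $k$ proves the claim.

(iii) Put $s:=\psi_k(u^{k-1})$. If $s\le0$, then $c_k\ge1$ by \eqref{B2}. Let $s>0$. For HS we have $w_ks\le|N_k|s/(s+a_{k-1})\le|N_k|$. For LS with \eqref{upper} we have $w_ks\le|N_k|s/a_{k-1}\le\sigma'|N_k|$. In every case, \eqref{B1} and \eqref{B2} give $c_k\ge1-C_1\omega(\ell_{k-1})$ with a constant $C_1$. Choose $\lambda>0$ with $C_1\omega(\lambda)\le\frac12$ and $C\omega(\lambda)\le\frac14$. Then \eqref{short} follows from \eqref{key}, and (ii) gives $\sum a_k<\infty$. Since $a_k$ cannot double at every large $k$, we have $\ell_k>\lambda$ infinitely often.
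\end{proof}

We can now prove the main convergence theorem.

\begin{theorem}\label{main}
Let Assumption~\ref{A1} hold. A run of Algorithm~1 satisfies
\[
\liminf_{k\to\infty}\|v(x^k)\|=0
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The run is of type PRP and $\sum c_k=\infty$.
\item[(ii)] The run is of type HS, \eqref{eta} holds, and $\sum\eta_k/h(\eta_k)=\infty$. Under Assumption~\ref{A2}, the last condition can be weakened to $\sum\Phi_{HS}(\eta_k)=\infty$.
\item[(iii)] The run is of type LS, \eqref{eta} holds, and $\sum\eta_k\left(\omega^{-1}(\varepsilon\eta_k)\right)^2=\infty$ for every $\varepsilon>0$. Under Assumption~\ref{A2}, the last condition reads $\sum\eta_k^3=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We assume \eqref{fail} and show that the series in question converges. For (i), this is Lemma~\ref{lemPRP}. In the other two cases, \eqref{eta} and the equality in \eqref{B2} give
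\begin{equation}\label{turn}
\frac{\eta_k}{D_k}\le\frac{a_k}{c\gamma^2}.
\end{equation}

(ii) By Lemma~\ref{lemHS}(iii), $\sum a_k<\infty$. So \eqref{turn} and Lemma~\ref{basic}(ii) with $\mu_k=\eta_k$ yield $\sum\eta_k\ell_k<\infty$. By monotonicity, also $\sum\eta_k\ell_{k-1}<\infty$.

Write $h_k:=h(\eta_k)$. Put $r_k:=\log h_k$ if Assumption~\ref{A2} holds, and $r_k:=\log2$ otherwise. We claim that, for some constant $C_2$ and all large $k$,
\begin{equation}\label{claim}
\log\frac{a_k}{a_{k-1}}\ge r_k-C_2h_k\ell_{k-1}.
\end{equation}
Take $\lambda$ from \eqref{short}. If $\ell_{k-1}>\lambda$, then \eqref{key} gives
\[
\log\frac{a_k}{a_{k-1}}\ge\log\frac{c\eta_k}{C\omega(R)}\ge-C_3h_k
\]
with a constant $C_3>0$. As $r_k\le h_k$, \eqref{claim} holds once $C_2\ge(1+C_3)/\lambda$. If $\ell_{k-1}\le\lambda$, then the left side of \eqref{claim} is at least $\log2$ by \eqref{short}. If in addition $\omega(t)=Lt$, then \eqref{key} and $c_k\ge\frac12$ show that it is at least
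\[
-\log(2CL\ell_{k-1})=\log h_k-\log(2CLh_k\ell_{k-1})\ge\log h_k-2CLh_k\ell_{k-1}.
\]
This proves \eqref{claim}. Multiply \eqref{claim} by the nonincreasing weights $\eta_k/h_k$ and sum from a large index $p$. Lemma~\ref{basic}(iii) gives
\[
\sum_{k\ge p}\frac{\eta_kr_k}{h_k}\le\frac{\eta_p}{h_p}\log\frac{\Gamma}{a_{p-1}}+C_2\sum_{k\ge p}\eta_k\ell_{k-1}<\infty .
\]

(iii) Put $\varepsilon:=c/(2C)$ and $\lambda_k:=\omega^{-1}(\varepsilon\eta_k)$, a nonincreasing sequence. By \eqref{key} and \eqref{concave}, for large $k$,
\begin{equation}\label{LSgrow}
\frac{a_k}{a_{k-1}}\ge\frac{2\omega(\lambda_k)}{\omega(\ell_{k-1})}\ge2\,\mathrm e^{-\ell_{k-1}/\lambda_k}.
\end{equation}
The first inequality allows us to apply Lemma~\ref{lemHS}(ii), so $\sum\lambda_ka_k<\infty$. Then \eqref{turn} and Lemma~\ref{basic}(ii) with $\mu_k=\eta_k\lambda_k$ give $\sum\eta_k\lambda_k\ell_k<\infty$, and hence $\sum\eta_k\lambda_k\ell_{k-1}<\infty$. Take logarithms in \eqref{LSgrow}, multiply by $\eta_k\lambda_k^2$, and sum from a large index $p$. Lemma~\ref{basic}(iii) gives
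\[
(\log2)\sum_{k\ge p}\eta_k\lambda_k^2\le\eta_p\lambda_p^2\log\frac{\Gamma}{a_{p-1}}+\sum_{k\ge p}\eta_k\lambda_k\ell_{k-1}<\infty .\qedhere
\]
\end{proof}

\begin{remark}
Under sufficient descent, that is, for $\eta_k\equiv1$, all the series in Theorem~\ref{main} diverge for every $\omega$. So \cite[Theorem 4.2]{MGPZ} holds without Assumption~\ref{A2}. For PRP and HS one may even take $\eta_k=1/(k+1)$ without that assumption. For LS with $gH$-gradients that are H\"older continuous of order $\alpha\in(0,1]$, the condition is $\sum\eta_k^{1+2/\alpha}=\infty$.
\end{remark}

When the line search also enforces \eqref{upper}, no lower bound on the descent ratios is needed.

\begin{theorem}\label{strong}
Let Assumption~\ref{A1} hold. Every run of type PRP, HS or LS that satisfies \eqref{upper} for some $\sigma'\ge0$ has $\liminf_{k\to\infty}\|v(x^k)\|=0$.
\end{theorem}
\begin{proof}
Assume \eqref{fail}. Lemmas~\ref{lemPRP} and~\ref{lemHS}(iii) give $\sum a_k<\infty$ and $\sum\ell_k=\infty$. By \eqref{B1}, \eqref{B2} and \eqref{upper},
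\[
\gamma^2\le a_kD_k+\sigma'a_{k-1}(D_k+\Gamma).
\]
Hence $1/D_k\le2(a_k+\sigma'a_{k-1})/\gamma^2$ for large $k$, and so $\sum1/D_k<\infty$. Lemma~\ref{basic}(ii) with $\mu\equiv1$ now gives $\sum\ell_k<\infty$, a contradiction.
\end{proof}

\section{Sharpness of the Descent Conditions}\label{sec5}
In this section $G_i=[f,f]$ for all $i$, where $f$ is real-valued. Then $\psi_x(d)=\ip{\nabla f(x)}d$ and $v(x)=-\nabla f(x)$, so Algorithm~1 is the classical NCGM. The choice $G_i=[f,f+1]$ gives the same runs.

\begin{theorem}\label{sharp}
There is an absolute constant $n_0$ with the following property. Let $X\in\{PRP,HS,LS\}$ and suppose that $\sum\Phi_X(\eta_k)<\infty$. Then there are a coercive function $f:\R^{n_0}\to\R$ with Lipschitz gradient and an $X+$ run for $f$ such that \eqref{wolfe} holds for all $0<\rho<\sigma<1$, condition \eqref{eta} holds, and
\[
\inf_k\|\nabla f(x^k)\|>0 .
\]
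\end{theorem}

We choose the iterates first, then the gradients, and finally $f$. The iterates circle around a closed planar path, as in Powell's example \cite{Powell}, and drift along a fractal curve in additional coordinates. The drift makes room for the decrease of $f$. We use two classical results.
\begin{itemize}
\item \emph{Whitney's extension theorem} \cite[Chapter VI]{Stein}. Let $E\subset\R^n$ be bounded, and let $f_x\in\R$ and $g_x\in\R^n$ satisfy $\|g_x-g_y\|\le C\|x-y\|$ and $|f_x-f_y-\ip{g_y}{x-y}|\le C\|x-y\|^2$ for all $x,y\in E$. Then some $f:\R^n\to\R$ with Lipschitz gradient has $f(x)=f_x$ and $\nabla f(x)=g_x$ on $E$. (The data extend by continuity to the closure of $E$.)
\item \emph{Assouad's embedding theorem} \cite{Assouad}, applied to $[0,1]$. There are $n_1\in\mathbb N$, $C\ge1$ and $\zeta:[0,1]\to\R^{n_1}$ with $C^{-1}|s-t|\le\|\zeta(s)-\zeta(t)\|^2\le C|s-t|$ for all $s,t$.
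\end{itemize}
Mascarenhas \cite{Masc} used the first theorem to build counterexamples for line search methods. The idea of letting a function vary along a fractal curve is Whitney's \cite{Whitney}, and R\'ios-Zertuche \cite{Rios} applied it to the subgradient method. We fix $\zeta$ and put $n_0:=3n_1+3$.

\subsection{From Paths to Runs}
Let $x^1,x^2,\dots$ be a bounded sequence of distinct points. Put $\ell_k:=\|x^{k+1}-x^k\|$ and $u^k:=(x^{k+1}-x^k)/\ell_k$, and let $u^0$ be a further unit vector. Suppose that the angle $\theta_k$ between $u^{k-1}$ and $u^k$ lies in $(0,\pi/2)$ for all $k\ge1$. Define the unit vector $\nu^k\perp u^k$ by
\[
u^{k-1}=\cos\theta_k\,u^k+\sin\theta_k\,\nu^k .
\]
Given numbers $a_k,b_k>0$, set
\[
g^k:=b_k\nu^k-a_ku^k,\qquad w_k:=\frac{b_k}{\sin\theta_k},\qquad D_k:=a_k+b_k\cot\theta_k,\qquad d^k:=D_ku^k .
\]
Then $\ip{g^k}{u^k}=-a_k$ and
\begin{equation}\label{rec}
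d^k=-g^k+w_ku^{k-1},\qquad\ip{g^k}{u^{k-1}}=b_k\sin\theta_k-a_k\cos\theta_k .
\end{equation}
Below, $\beta_k^X$ is evaluated with $v^k=-g^k$ and $\psi_k=\ip{g^k}{\cdot}$.

\begin{lemma}\label{realize}
Let $\{a_k\}$ and $\{b_k\}$ be bounded, with $\inf b_k>0$. Assume the following.
\begin{enumerate}
\item[(a)] $a_k\le b_k\tan\theta_k$ for $k\ge1$.
\item[(b)] $w_k/D_{k-1}=\beta_k^X$ for $k\ge2$.
\item[(c)] There is $C$ such that, for $1\le k<l$ and $\Delta:=\|x^l-x^k\|$,
\[
\|g^k-g^l\|\le C\Delta,\qquad|\ip{g^k}{x^l-x^k}|+|\ip{g^l}{x^l-x^k}|+\sum_{i=k}^{l-1}a_i\ell_i\le C\Delta^2 .
\]
\end{enumerate}
Then there are a point $x^0$ and a coercive $f$ with Lipschitz gradient such that $\{x^k\}_{k\ge0}$ is an $X+$ run for $f$, for all $0<\rho<\sigma<1$. It satisfies $\inf_k\|\nabla f(x^k)\|>0$ and
\begin{equation}\label{ratio}
c_k\ge\frac{a_k}{b_k\tan\theta_k}\qquad(k\ge1).
\end{equation}
\end{lemma}
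\begin{proof}
We first add an initial steepest descent step. Put $s:=\ip{g^1}{u^0}$. By (a) and \eqref{rec}, we have $s\ge0$, $w_1-s=D_1\cos\theta_1>0$ and $\|g^1\|^2-w_1s=a_1D_1>0$. Let $d^0:=-g^0:=D_0u^0$ and $a_0:=D_0$, where
\[
D_0:=\frac{\|g^1\|^2}{w_1-s}\quad\text{for PRP and LS},\qquad D_0:=\frac{\|g^1\|^2-w_1s}{w_1-s}\quad\text{for HS}.
\]
The numerator of $\beta_1^X$ is $\|g^1\|^2+D_0s$. Its denominator is $D_0^2$ for PRP and LS, and $D_0(s+D_0)$ for HS. So (b) holds for $k=1$ too. Put $x^0:=x^1-\ell_0u^0$, with $\ell_0$ so large that $x^0$ has distance at least $1$ from all other points. By (c) and boundedness, $\sum a_i\ell_i<\infty$. Hence (c) extends to $k=0$ with a larger $C$.

By (c), Whitney's theorem applies to the values $f_k:=\sum_{i\ge k}a_i\ell_i$ and the vectors $g^k$. Let the open ball of radius $r$ about the origin contain all $x^k$. Multiply the extension by a smooth compactly supported function equal to $1$ on this ball, and add $\max\{\|x\|-r,0\}^2$. The result $f$ is coercive, has a Lipschitz gradient, and interpolates the same data.

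With $t_k:=\ell_k/D_k$ we have $f(x^{k+1})-f(x^k)=t_k\ip{g^k}{d^k}<0$. By (a) and \eqref{rec}, $\ip{g^{k+1}}{d^k}\ge0$. So \eqref{wolfe} holds for all $\rho$ and $\sigma$. By (b) and \eqref{rec}, the directions follow the recurrence with $\beta_k=\beta_k^X>0$. Finally, $\|g^k\|\ge b_k$, and (a) gives
\[
c_k=\frac{a_k^2+a_kb_k\cot\theta_k}{a_k^2+b_k^2}\ge\frac{a_k\cot\theta_k}{b_k}.\qedhere
\]
\end{proof}

Condition (b) has a simple form for HS and LS. For $k\ge2$, put
\[
\kappa_k:=\frac{\ip{\nu^{k-1}}{\nu^k}}{\cos\theta_k}=-\frac{\ip{\nu^{k-1}}{u^k}}{\sin\theta_k}\in[-1,1].
\]
If $u^{k-2},u^{k-1},u^k$ lie in a plane, then $\kappa_k=1$ when the two turns have the same orientation, and $\kappa_k=-1$ otherwise. Take the inner product of the first identity in \eqref{rec} with $g^k-g^{k-1}$, and then with $g^{k-1}$. Under (a), this shows that (b) is equivalent to $\ip{d^k}{g^k-g^{k-1}}=0$ for HS, and to $\ip{d^k}{g^{k-1}}=-\|g^k\|^2$ for LS. Since $-\ip{g^{k-1}}{u^k}=a_{k-1}\cos\theta_k+\kappa_kb_{k-1}\sin\theta_k$, these conditions read
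\begin{align}
\text{HS:}\qquad a_k&=a_{k-1}\cos\theta_k+\kappa_kb_{k-1}\sin\theta_k,\label{HSrel}\\
\text{LS:}\quad a_{k-1}&=T_k(a_k),\qquad T_k(a):=\tan\theta_k\left(\frac{a^2+b_k^2}{a\sin\theta_k+b_k\cos\theta_k}-\kappa_kb_{k-1}\right).\label{LSrel}
\end{align}

Our paths consist of consecutive blocks. A block of level $\delta$, a small power of $1/2$, will contain at least $H(\delta)$ points, have descent ratios of order at least $\delta$, and decrease $f$ by $O(\varepsilon(\delta)^2)$, where
\[
\begin{array}{c|ccc}
 &\text{PRP}&\text{HS}&\text{LS}\\ \hline
H(\delta)&1&\left\lfloor\log(1/\delta)/(2\log\log(1/\delta))\right\rfloor&1/\delta\\
\varepsilon(\delta)&\delta^{1/2}&\delta^{1/2}&\delta
\end{array}
\]
We write $A\lesssim B$ or $A=O(B)$ for bounds with absolute constants, and $A\asymp B$ if $A\lesssim B\lesssim A$. In all three cases,
\begin{equation}\label{cost}
\varepsilon(\delta)^2/H(\delta)\lesssim\Phi_X(\eta)\qquad\text{for }\delta/2<\eta\le\delta .
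\end{equation}

\begin{lemma}\label{schedule}
Let $\sum\Phi_X(\eta_k)<\infty$ and $\bar\delta\in(0,1)$. There are powers $\delta_0\ge\delta_1\ge\cdots$ of $1/2$, with $\delta_0\le\bar\delta$ and $\delta_{j+1}\ge\delta_j/2$, such that
\[
\sum_j\varepsilon(\delta_j)^2\le\bar\delta\qquad\text{and}\qquad\sum_{i<j}H(\delta_i)-\#\{k:\eta_k>\delta_j\}\to\infty\quad(j\to\infty).
\]
\end{lemma}
\begin{proof}
Since $\eta_k\to0$, the numbers $K_r:=\#\{k:2^{-r-1}<\eta_k\le2^{-r}\}$ are finite. For $r=r_0,r_0+1,\dots$, list the value $2^{-r}$ exactly $\lfloor K_r/H(2^{-r})\rfloor+1$ times. By \eqref{cost},
\[
\sum_j\varepsilon(\delta_j)^2\lesssim2^{-r_0}+\sum_{k:\,\eta_k\le2^{-r_0}}\Phi_X(\eta_k),
\]
which tends to zero as $r_0\to\infty$. Fix a large $r_0$. If $\delta_j=2^{-r}$, then
\[
\sum_{i<j}H(\delta_i)\ge\sum_{r_0\le s<r}(K_s+1)=\#\{k:\eta_k>\delta_j\}+(r-r_0)-\sum_{s<r_0}K_s .\qedhere
\]
\end{proof}

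We apply the lemma with a sufficiently small absolute constant $\bar\delta$. No implied constant below depends on $\bar\delta$. Put $\varepsilon_j:=\varepsilon(\delta_j)$, $\tau_j:=\sum_{i\ge j}\varepsilon_i^2$ and $z_j:=\zeta(\tau_j)$. Then
\begin{equation}\label{snow}
\|z_i-z_j\|^2\asymp|\tau_i-\tau_j| .
\end{equation}
Suppose that a path consists of blocks $j=j_0,j_0+1,\dots$, where block $j$ has at least $H(\delta_j)$ points. By Lemma~\ref{schedule}, $\eta_k\le\delta_j$ for all $x^k$ in block $j$ once $j$ is large. The finitely many earlier indices affect only the constant $c$ in \eqref{eta}. In view of Lemma~\ref{realize}, Theorem~\ref{sharp} follows if we construct such a path with bounded $a_k$ and with $b_k\asymp1$ that satisfies (b), (c) and
\begin{equation}\label{goal}
\delta_j\lesssim\frac{a_k}{b_k\tan\theta_k}\le1\qquad\text{for all $x^k$ in block $j$}.
\end{equation}

\subsection{The PRP Method}
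\begin{proof}[Proof of Theorem~\ref{sharp} for PRP]
Let $Q(\theta',\theta):=\tan\theta'/\sin\theta-\cos\theta$. On $[\pi/4,\pi/3]$, the function $Q(\theta,\theta)$ increases from $1/\sqrt2$ to $3/2$. Fix a large integer $M$. By the intermediate value theorem, there is $\theta\in[\pi/4,\pi/3]$ such that, with $\theta':=\theta+2\pi/M<\pi/2$,
\begin{equation}\label{Q}
Q(\theta',\theta)>0,\qquad Q(\theta',\theta)\,Q(\theta,\theta')=1 .
\end{equation}
Let $p_0,p_1,\dots\in\R^2$ be a path with unit edges that turns alternately left by $\theta'$ and right by $\theta$. The map $p_k\mapsto p_{k+2}$ is a rotation through $2\pi/M$ about a fixed center. So the even and the odd vertices form two concentric regular $M$-gons, whose side lengths $2\cos(\theta/2)$ and $2\cos(\theta'/2)$ differ. Hence $p_k=p_l$ if and only if $k\equiv l\pmod{2M}$. Denote the angles and normals of this planar path by $\theta_k^*$ and $\nu_*^k$.

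For $k\ge1$, let block $k$ be the single point $x^k:=(p_k,z_k,0)\in\R^{n_0}$, and let $u^0$ point from $(p_0,z_0,0)$ to $x^1$. Since $\|z_{k+1}-z_k\|^2\lesssim\delta_k$, the inner products among $u^{k-2},u^{k-1},u^k$ differ from their planar values by $O(\delta_k)$. These products determine $\theta_k$ and $\kappa_k$ smoothly, so
\[
\theta_k=\theta_k^*+O(\delta_k),\qquad\kappa_k=-1+O(\delta_k).
\]
Also $\nu^k=(\nu_*^k,0,0)+O(\delta_k^{1/2})$.

Put $a_k:=\delta_kb_k$, so that $g^k=b_k\hat g^k$ with $\hat g^k:=\nu^k-\delta_ku^k$. Condition (b) states that $w_k\|g^{k-1}\|^2=D_{k-1}\ip{g^k}{g^k-g^{k-1}}$, which is equivalent to
\[
\frac{b_k}{b_{k-1}}=\frac1{1+\delta_k^2}\left(\frac{1+\delta_{k-1}^2}{\sin\theta_k\,(\delta_{k-1}+\cot\theta_{k-1})}+\ip{\hat g^k}{\hat g^{k-1}}\right).
\]
The right side equals $Q(\theta_{k-1}^*,\theta_k^*)+O(\delta_k)>0$. We take this formula, with $b_1:=1$, as the definition of $b_k$. By \eqref{Q}, $b_{k+2}/b_k=1+O(\delta_k)$. Since $\sum\delta_k\le\bar\delta$, we get $b_k\asymp1$, and $|b_k-b_l|\lesssim\tau_k-\tau_l$ whenever $l-k$ is even and positive. Condition \eqref{goal} holds because $a_k/(b_k\tan\theta_k)=\delta_k\cot\theta_k$.

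It remains to check (c). We always have $\sum_{i=k}^{l-1}a_i\ell_i\lesssim\tau_k-\tau_l$. If $p_k\ne p_l$, then $\Delta\gtrsim1$ and (c) follows from boundedness. If $p_k=p_l$, then $\Delta^2\asymp\tau_k-\tau_l\ge\delta_k$ by \eqref{snow}. In this case $\|g^k-g^l\|\lesssim\delta_k^{1/2}+\Delta^2\lesssim\Delta$. Moreover, $x^l-x^k$ is orthogonal to $(\nu_*^k,0,0)$, so both inner products in (c) are $O(\delta_k^{1/2}\Delta)=O(\Delta^2)$.
\end{proof}

\subsection{The HS and LS Methods}
These two constructions share a frame. Write $\R^{n_0}=\R^2\times\R\times(\R^{n_1})^3$, and let $\ee$ be the unit vector of the middle factor. Let $p_j\in\R^2$, with $j$ taken modulo $6$, be the consecutive vertices of a regular hexagon of side $4$. For $j\ge1$, let $Z_j\in(\R^{n_1})^3$ have $z_i$ in slot $i\bmod3$ for $i=j-1,j,j+1$. Put
\[
P_j:=(p_j,0,Z_j),\qquad U_j:=\frac{P_{j+1}-P_j}{\|P_{j+1}-P_j\|}.
\]
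The points $P_{j-1},P_j,P_{j+1}$ all have $z_j$ in slot $j\bmod3$. Since $\|Z_{j+1}-Z_j\|=\|z_{j+2}-z_{j-1}\|\lesssim\varepsilon_j$,
\begin{equation}\label{frame}
\|P_{j+1}-P_j\|=4+O(\varepsilon_j^2),\qquad\ip{U_{j-1}}{U_j}=\tfrac12+O(\varepsilon_j^2).
\end{equation}
We define blocks for $j\ge2$. The path starts with block $3$, and $u^0$ is the direction of the edge that enters it from block $2$. For a point $Y=x^k$ we also write $a(Y)$, $b(Y)$, $\theta(Y)$, $\nu(Y)$ and $\kappa(Y)$ for the quantities with index $k$.

\begin{lemma}\label{background}
Condition (c) holds if there is a function $F$ with Lipschitz gradient such that the following are true for every $j$.
\begin{enumerate}
\item[(1)] The points of block $j$ have $z_j$ in slot $j\bmod3$. Their mutual distances are $\gtrsim\varepsilon_j$, and their distance from any block $j'\not\equiv j\pmod6$ is $\gtrsim1$.
\item[(2)] The sum of $a_k\ell_k$ over block $j$ is $O(\varepsilon_j^2)$.
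\item[(3)] In block $j$, $F(x^k)=O(\varepsilon_j^2)$ and $g^k=\nabla F(x^k)+O(\varepsilon_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x^k$ and $x^l$, with $k<l$, lie in blocks $j\le j'$. We have $\Delta^2\gtrsim\tau_j-\tau_{j'+1}\ge\varepsilon_j^2$. This is immediate from (1) if $j=j'$ or $j\not\equiv j'\pmod6$. Otherwise it follows from $\Delta\ge\|z_j-z_{j'}\|$, \eqref{snow} and $\varepsilon_{j'}\le\varepsilon_j$. By (2), the sum in (c) is therefore $O(\Delta^2)$. By (3), $\|g^k-g^l\|\lesssim\Delta+\varepsilon_j\lesssim\Delta$. Each inner product in (c) equals $F(x^l)-F(x^k)+O(\Delta^2+\varepsilon_j\Delta)=O(\Delta^2)$.
\end{proof}

In the two proofs below, $\delta:=\delta_j$ and $H:=H(\delta_j)\ge2$. Recall that $\delta_{j\pm1}\asymp\delta$.

\begin{proof}[Proof of Theorem~\ref{sharp} for HS]
\emph{The path.} Put $\hat b_i:=1+i/H$ and $\hat a_0:=\delta^2$. For $1\le i\le H$, define $\vartheta_i\in(0,\pi/2)$ and $\hat a_i$ by
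\[
\sin\vartheta_i=H\hat a_{i-1},\qquad\hat a_i=\hat a_{i-1}\cos\vartheta_i+\hat b_{i-1}\sin\vartheta_i .
\]
The choice of $H$ gives $(2H)^H\le\delta^{-1/2}$. By induction, these numbers are well defined and
\begin{equation}\label{hat}
\sin\vartheta_i\le\hat a_i\le\hat b_i\sin\vartheta_i\le(2H)^i\delta^2\le\delta^{3/2}.
\end{equation}
Summing the geometric bound gives $\vartheta_1+\dots+\vartheta_H=O(\delta^{3/2})$.

Write $(s,y)$ for the point $P_j+sU_j+y\ee$. Block $j$ consists, in this order, of
\[
V:=(0,0),\qquad A:=(1,-\delta),\qquad B_i:=(2+i/H,\,y_i)\quad(0\le i\le H).
\]
Here $y_H:=0$, and the other $y_i$ are chosen so that the edge $B_{i-1}B_i$ has inclination $\vartheta_i+\dots+\vartheta_H$. Thus $y_i=O(\delta^{3/2})$, and the edge from $B_H$ to the next point $P_{j+1}$ has direction $U_j$. The path turns upward at $A$ and downward at every $B_i$. Using \eqref{frame}, we find
\begin{gather*}
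\theta(V)=\tfrac\pi3+O(\delta),\quad\theta(A)=2\delta+O(\delta^{3/2}),\quad\theta(B_0)=\delta+O(\delta^{3/2}),\quad\theta(B_i)=\vartheta_i\ \ (i\ge1),\\
\ip{\nu(V)}{\ee}=O(\delta),\quad\nu(A)=-\ee+O(\delta),\quad\nu(B_i)=\ee+O(\delta),\quad\nu(B_H)=\ee .
\end{gather*}
Consequently $\kappa(A)=O(\delta)$, $\kappa(B_0)=-1$, and $\kappa(B_i)=1$ for $i\ge1$.

\emph{The gradients.} Put $a(B_i):=\hat a_i$ and $b(B_i):=\hat b_i$. Then \eqref{HSrel} holds at $B_1,\dots,B_H$. Put $b(V):=1$, and define $a(V)$ and then $a(A)$ by \eqref{HSrel}. The point before $V$ has $\nu=\ee$, $b=2$ and $a=O(\delta^{3/2})$. Hence $\kappa(V)\sin\theta(V)=\delta/\sqrt{1+\delta^2}$, and
\[
a(V)=2\delta+O(\delta^{3/2}),\qquad a(A)=2\delta+O(\delta^{3/2}).
\]
Finally, \eqref{HSrel} holds at $B_0$ if we put
\[
b(A):=\frac{a(A)\cos\theta(B_0)-\delta^2}{\sin\theta(B_0)}=2+O(\delta^{1/2}).
\]
The ratio $a/(b\tan\theta)$ is $\asymp\delta$ at $V$ and $B_0$, and it equals $\frac12+O(\delta^{1/2})$ at $A$. By \eqref{hat}, it lies in $[\frac12\cos\vartheta_i,1]$ at $B_i$ for $i\ge1$. This proves \eqref{goal}, and hence (b).

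\emph{Condition (c).} We apply Lemma~\ref{background}. Block $j$ lies in $[P_j,P_{j+1}]+\R\ee$, and its points are at least $1/H\ge\delta^{1/2}$ apart. Their projections to $\R^2$ lie in the first three quarters of the side $[p_j,p_{j+1}]$. This gives (1). Since $a_k=O(\delta)$ and the block has length $O(1)$, (2) holds.

For $p\in\R^2$, let $s$ be its coordinate along the side $[p_j,p_{j+1}]$, measured from $p_j$, and let $t$ be its signed outward distance from the line of that side. On $\R^2\times\R$, with last coordinate $y$, prescribe
\[
F:=t\ \text{ near }s=0,\qquad F:=-2y\ \text{ near }s=1,\qquad F:=(s-1)y\ \text{ near }2\le s\le3,
\]
in each case close to $t=y=0$. The eighteen compact sets involved, three for each side, are disjoint. So these formulas extend to a smooth compactly supported function, which we regard as a function on $\R^{n_0}$.

By \eqref{frame}, the two meanings of $s$ differ by $O(\delta)$ on block $j$. Thus $F=O(\delta)$ on the block. Up to errors $O(\delta^{1/2})$, both $g^k$ and $\nabla F(x^k)$ equal the outward unit normal of $[p_j,p_{j+1}]$ at $V$, the vector $-2\ee$ at $A$, and $\hat b_i\ee$ at $B_i$. This is (3).
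\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp} for LS]
\emph{The path.} Now $\varepsilon_j=\delta$ and $H=1/\delta$. We round off the corner at $P_j$ inside the plane $\Pi_j$ through $P_{j-1},P_j,P_{j+1}$. Let $\Theta=\pi/3+O(\delta^2)$ be the angle between $U_{j-1}$ and $U_j$, and put $\vartheta:=\Theta\delta$. Define
\[
E:=\frac{\cos\Theta\,U_{j-1}-U_j}{\sin\Theta},\qquad\mathbf n(\varphi):=\cos\varphi\,E+\sin\varphi\,U_{j-1},\qquad W:=P_j-E-\tan(\Theta/2)\,U_{j-1}.
\]
The unit circle $\varphi\mapsto W+\mathbf n(\varphi)$ touches $[P_{j-1},P_j]$ at $\varphi=0$ and $[P_j,P_{j+1}]$ at $\varphi=\Theta$. With $l_*:=2-\tan(\pi/6)$, block $j$ consists, in this order, of
\[
A:=\frac{P_{j-1}+P_j}2-2l_*\delta^2E,\qquad B_0:=W+\mathbf n(0),\qquad B_i:=W+\frac{\mathbf n((i-\frac12)\vartheta)}{\cos(\vartheta/2)}\quad(1\le i\le H).
\]
For $i\ge1$, the point $B_i$ is the intersection of the tangents at $\varphi=(i-1)\vartheta$ and $\varphi=i\vartheta$. In particular, $B_0$ and $B_1$ lie on $[P_{j-1},P_j]$, and $B_H$ lies on $[P_j,P_{j+1}]$. The two neighbors of $A$ on the path therefore lie on $[P_{j-1},P_j]$, on opposite sides of its midpoint and at distance $l_*+O(\delta)$ from it. The edge leaving $B_H$ has direction $U_j+O(\delta^2)$. We obtain the following table, whose last column is our choice of $b$:
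\[
\begin{array}{l|cccc}
 &\theta&\nu&\kappa&b\\ \hline
A&4\delta^2+O(\delta^3)&-E+O(\delta^2)&-1+O(\delta)&2\\
B_0&2\delta^2+O(\delta^3)&E&-1&1\\
B_i\ (1\le i<H)&\vartheta&\mathbf n(i\vartheta)&1&1+i\delta\\
B_H&\vartheta+O(\delta^2)&\mathbf n(\Theta)+O(\delta)&1+O(\delta)&2
\end{array}
\]
For $\kappa(A)$ we used that both $E$ and the last normal of block $j-1$ are within $O(\delta)$ of the outward unit normal of $[p_{j-1},p_j]$.

\emph{The gradients.} Let $x^k$ be in block $j$, and let $0\le a\le\delta$. The fraction in \eqref{LSrel} is at least $b_k$ by the Cauchy--Schwarz inequality. It is at most $(\delta^2+b_k^2)/(b_k\cos\theta_k)=b_k+O(\delta^2)$. The table thus gives
\[
T_k(a)=\begin{cases}
16\delta^2+O(\delta^3)&\text{if }x^k=A,\\
6\delta^2+O(\delta^3)&\text{if }x^k=B_0,\\
\frac\pi3\delta^2+O(\delta^3)&\text{if }x^k=B_i,\ 1\le i<H.
\end{cases}
\]
At $x^k=B_H$, the bracket in \eqref{LSrel} is $O(\delta)$, and it is at least $b_k-b_{k-1}=\delta$ because $\kappa_k\le1$. So $T_k(a)\asymp\delta^2$ in all cases.

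Put $I_k:=[0,\delta_j]$ for $x^k$ in block $j$. Then $T_k$ maps $I_k$ continuously into $I_{k-1}$. For each $q$, solve \eqref{LSrel} backward from $a_q=0$. A diagonal subsequence as $q\to\infty$ gives numbers $a_k\in I_k$ that satisfy \eqref{LSrel} for all $k\ge2$. By the estimates on $T_k$, we have $a_k\asymp\delta^2$ throughout block $j$, and
\[
a(A)=6\delta^2+O(\delta^3),\qquad a(B_0)=\tfrac\pi3\delta^2+O(\delta^3).
\]
The ratio $a/(b\tan\theta)$ equals $\frac34+O(\delta)$ at $A$ and $\frac\pi6+O(\delta)$ at $B_0$, and it is $\asymp\delta$ at $B_1,\dots,B_H$. This proves \eqref{goal}, and hence (b).

\emph{Condition (c).} We again apply Lemma~\ref{background}. Let $W_*$ and $\mathbf n_*$ be defined like $W$ and $\mathbf n$, but for the planar hexagon. By \eqref{frame}, the projections of $W$ and $\mathbf n(\varphi)$ to $\R^2$ differ from $W_*$ and $\mathbf n_*(\varphi)$ by $O(\delta^2)$. The other components of $\mathbf n(\varphi)$ are $O(\delta)$. So block $j$ projects close to the midpoint of $[p_{j-1},p_j]$ and to the arc $W_*+\mathbf n_*([0,\pi/3])$. The six midpoints and the six arcs are disjoint. Also, block $j$ lies in $\Pi_j$ and its points are $\gtrsim\delta$ apart. This gives (1). Since $a_k=O(\delta^2)$ and the block has length $O(1)$, (2) holds.

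Choose a smooth compactly supported $F$ on $\R^2$ as follows, and regard it as a function on $\R^{n_0}$. Near each midpoint, $F:=-2t$, where $t$ is the signed outward distance from the line of that side. Near each arc,
\[
F(W_*+r\,\mathbf n_*(\varphi)):=(1+3\varphi/\pi)(r-1).
\]
The projection of $A$ has $t=O(\delta^2)$, and that of $B_i$ has $r=1+O(\delta^2)$ and $\varphi=\pi i\delta/3+O(\delta)$. Hence $F=O(\delta^2)$ on the block, and the table shows that $g^k=\nabla F(x^k)+O(\delta)$. This is (3).
\end{proof}

The functions in Theorem~\ref{sharp} satisfy Assumptions~\ref{A1} and~\ref{A2}. Combining it with Theorem~\ref{main}, we obtain the announced characterization.

\begin{corollary}\label{iff}
Fix $0<\rho<\sigma<1$, a method $X\in\{PRP,HS,LS\}$ and a nonincreasing sequence $\{\eta_k\}\subset(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every IVMOP \eqref{P}, in any dimension, and every $x^0$ for which Assumptions~\ref{A1} and~\ref{A2} hold, each $X+$ run that satisfies \eqref{eta} has $\liminf_{k\to\infty}\|v(x^k)\|=0$.
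\item[(ii)] $\sum_k\Phi_X(\eta_k)=\infty$.
\end{enumerate}
The equivalence remains true if (i) is restricted to one real-valued objective.
\end{corollary}

\begin{remark}
For $\eta_k=(k+1)^{-\alpha}$ with $\alpha\ge0$, convergence is guaranteed exactly when $\alpha\le1$ for PRP and HS, and exactly when $\alpha\le1/3$ for LS. The sequence $\eta_k=1/((k+2)\log(k+2))$ guarantees convergence for PRP but not for HS. So the three criteria are all different.
\end{remark}

\section{Conclusion and Future Directions}\label{sec6}
We have shown that the truncated PRP, HS and LS methods for IVMOPs converge globally without Lipschitz gradients (Theorem~\ref{main}), and that plain descent is enough under the strong Wolfe conditions (Theorem~\ref{strong}). Under the standard Wolfe conditions plain descent is not enough (Theorem~\ref{sharp}). For Lipschitz gradients, Corollary~\ref{iff} gives the exact rate at which the sufficient descent constant may decay for each method.

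Several questions remain. We have not proved that the HS and LS criteria for non-Lipschitz gradients are sharp. Our counterexamples use particular admissible Wolfe steps, so they do not show that a specific line search routine fails. Their dimension is fixed but not minimized, and the criteria may be different in very low dimension, for convex objectives, or for objectives with more derivatives.

\end{document}
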